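# THE EXTENDED EXTREMAL PRINCIPLE IN FRÉCHET AND SCHWARTZ SPACES

Claude

*Autonomous unpublished manuscript*

Finitely many closed subsets of an Asplund space are extended extremal if and only if they satisfy the generalized Euler equation. We remove from this theorem the assumption that the space is normable. Both properties are defined relative to a fixed system of seminorms, and Fréchet normals are computed for the closures of the sets in the local Banach spaces. We prove that the properties are equivalent if the local Banach spaces are Asplund and the space is either a Fréchet space or a complete Schwartz space. The usual spaces of smooth functions and of distributions admit such seminorms. A Fréchet space has a system of seminorms for which the equivalence holds if and only if it is isomorphic to a closed subspace of a countable product of Asplund spaces.

Keywords: extremal principle, normal cones, Fréchet spaces, Schwartz spaces, Asplund spaces, covering

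Mathematics Subject Classification 2020: Primary: 49J52, 49J53; Secondary: 46A04, 46B22, 58C15.

## 1 Introduction.

The extremal principle [18, 23] replaces the separation theorem when the sets are not convex. It attaches to a locally extremal system of closed sets a dual relation, the *generalized Euler equation*. Kruger [15, Theorems 4.1 and 4.2] found the primal property, *extended extremality*, which is equivalent to this relation in Asplund spaces. His theorem is now called the extended extremal principle. It has been made quantitative [16] and carried over to infinite collections [17], general product norms [4] and sequences of reference points [5]. All these results are set in Banach spaces. In locally convex spaces an extremal principle is available for convex sets [21, 22]. We know of no version there for arbitrary closed sets.

This paper proves such a version, as a necessary and sufficient condition. It applies to Fréchet spaces and to complete Schwartz spaces, equipped with seminorms whose local Banach spaces $X_k$ are Asplund. Examples are $C^\infty$, $L^p_{loc}$ with $1<p<\infty$, and the spaces of test functions and of distributions. For an Asplund Banach space the statement is exactly that of [15]. Among Fréchet spaces the class cannot be enlarged.

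The problem is not solved by applying [15] in each space $X_k$. A mapping can cover although none of its extensions to the spaces $X_k$ does, and the opposite also happens (Examples 7.2 and 7.3). Moreover, every non-normable Fréchet space contains a proper closed convex set with no nonzero normal at any of its points (Example 7.1).

The closest results outside Banach spaces are the surjection theorems of Ekeland [8], Huynh and Théra [11], and Ivanov and Zlateva [12]. They give sufficient conditions in terms of derivatives or tangent directions. From [12] we take the idea of expressing estimates in many seminorms by boxes. As in those papers, our notions refer to a fixed system of seminorms. Any loss of derivatives in the translations is allowed, but none in the base point, so the Nash–Moser theorem is not a special case.

Section 2 describes the spaces and the normal cones, and Section 3 the generalized Euler equation. The main results are stated in Section 4. Section 5 proves the equivalence through a statement about one set and one subspace. A covering theorem is deduced in Section 6, and Section 7 contains examples.

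All spaces are real. $X^*$ is the topological dual of $X$, and $\mathbb N=\{0,1,\dots\}$. In a Banach space, $B_\rho$ is the closed ball of radius $\rho$ about the origin.

## 2 Graded spaces and normal cones.

Let $X$ be a complete Hausdorff locally convex space. A *grading* of $X$ is a family of seminorms $(\|\cdot\|_k)_{k\in K}$ generating its topology, with $\|\cdot\|_j\le\|\cdot\|_k$ for $j\le k$. Here $K$ is a directed ordered set in which each element has finitely many predecessors. For a graded Fréchet space we always assume $K=\mathbb N$. A Banach space carries the constant grading $\|\cdot\|_k=\|\cdot\|$. Finite products are graded by the maxima of the seminorms.

The *local Banach space* $X_k$ is the completion of $X/\ker\|\cdot\|_k$. We use the same symbol for a point of $X$ and its image in $X_k$, and regard $X_k^*$ as a subspace of $X^*$. For $j\le k$ the seminorm $\|\cdot\|_j$ extends continuously to $X_k$.

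The grading is called *Asplund* if all $X_k$ are Asplund spaces. $X$ is a *Schwartz space* if for each $j$ the canonical operator $X_k\to X_j$ is compact for some $k\ge j$.

The Asplund property passes to finite products and closed subspaces [25]. Hence a closed subspace of a product of Asplund spaces has an Asplund grading: take the maxima of the norms over finite sets of coordinates, or over initial segments if the product is countable. Every Schwartz space embeds in a power of $c_0$, and every nuclear space is Schwartz [13]. Thus all complete Schwartz spaces have Asplund gradings. They include $\mathbb R^{\mathbb N}$, $C^\infty$, $\mathcal S$, $\mathcal D$, $\mathcal S'$ and $\mathcal D'$.

For a closed set $M$ in a Banach space $E$, the *Fréchet normal cone* at $y\in M$ is
$$N(y|M)=\{y^*\in E^*:\ \langle y^*,u-y\rangle\le o(\|u-y\|)\ \text{ as } u\to y,\ u\in M\}.$$
For $\Omega\subset X$, let $\mathrm{cl}_k\Omega$ be the closure of its image in $X_k$, and put
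$$N_k(y|\Omega)=N(y|\mathrm{cl}_k\Omega)\subset X_k^*\subset X^*,\qquad y\in \mathrm{cl}_k\Omega .$$
The normal cone to a finite product of sets is the product of the normal cones.

We shall use Fabian's fuzzy sum rule [9] in the following form. *Let $E$ be Asplund, and let a convex Lipschitz function $f$ on $E$ attain its minimum over a closed set $M$ at $y_0$. For any $\varepsilon>0$ there are $y_1\in E$ and $y_2\in M$ within $\varepsilon$ of $y_0$, and $y^*\in\partial f(y_1)$, $z^*\in N(y_2|M)$, with $\|y^*+z^*\|\le\varepsilon$.*

## 3 The generalized Euler equation.

Let $\Omega_1,\dots,\Omega_n$, $n\ge2$, be closed subsets of a graded space $X$, and let $x$ be a common point. A *bound* is a family $b=(b_j)_{j\in K}$ of positive numbers. For $y=(y_1,\dots,y_n)\in X_k^n$ define the weights and the box
$$w_j(y)=1+\max_i\|y_i-x\|_j,\qquad \Pi_k(y,b)=\{h\in X:\ \|h\|_j\le b_jw_j(y)\ \text{ for all } j\le k\}.$$
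The weights are of the kind used in Cerami's compactness condition. They matter because a point close to $x$ in one seminorm can be far from it in the higher ones.

**Definition 3.1** *The generalized Euler equation holds at $x$ if there are $a_1,\dots,a_n\in X$ with the following property. For any bound $b$, any $m\in K$ and any $\delta>0$ one can find $k\ge m$, points $y_i\in\mathrm{cl}_k\Omega_i$ with $\|y_i-x\|_m<\delta$, and normals $x_i^*\in N_k(y_i|\Omega_i)$ such that*
$$\sup_{h\in\Pi_k(y,b)}\langle x_1^*+\dots+x_n^*,h\rangle<1,\tag{1}$$
$$\langle x_1^*,a_1\rangle+\dots+\langle x_n^*,a_n\rangle=1.\tag{2}$$

Given a nonempty bounded set $B\subset X$ and $\varepsilon>0$, take $b_j=1+\varepsilon^{-1}\sup_{h\in B}\|h\|_j$. Then (1) gives $|\langle\sum_i x_i^*,h\rangle|<\varepsilon$ on $B$. So the sum of the normals can be made arbitrarily small in the strong topology of $X^*$, while (2) keeps $(x_1^*,\dots,x_n^*)$ outside a fixed weak\* neighborhood of zero.

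**Proposition 3.1** *In a Banach space, Definition 3.1 is equivalent to the Euler equation of [15]: for any $\varepsilon>0$ there are $y_i\in\Omega_i$ with $\|y_i-x\|<\varepsilon$ and $x_i^*\in N(y_i|\Omega_i)$ such that $\|\sum_i x_i^*\|<\varepsilon$ and $\sum_i\|x_i^*\|=1$.*

*Proof.* Suppose Definition 3.1 is satisfied. Put $R=\max_i\|a_i\|>0$, $b_j=R/\varepsilon$ and $\delta=\varepsilon$. Then (1) and (2) give $\|\sum_i x_i^*\|<\varepsilon/R$ and $\sum_i\|x_i^*\|\ge1/R$. It remains to normalize.

Conversely, for $p=1,2,\dots$ take normals $x^*_{pi}$ at points within $1/p$ of $x$ such that $\sum_i\|x_{pi}^*\|=p$ and $\|\sum_ix_{pi}^*\|<1/p$. By the uniform boundedness principle there are $a_i$ with $s_p:=\sum_i\langle x_{pi}^*,a_i\rangle\ge1$ for infinitely many $p$. At these base points $\Pi_m(y,b)\subset B_{2b_m}$. So for large such $p$ the normals $x^*_{pi}/s_p$ satisfy (1) and (2) with $k=m$. ∎

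## 4 Extremal set systems.

**Definition 4.1** *The system $\Omega_1,\dots,\Omega_n$ is regular near $x$ if for any $a_1,\dots,a_n\in X$ there are a bound $b$, an $m\in K$ and a $\delta>0$ with the following property. For each $k\ge m$ there is $\tau>0$ such that*
$$\bigcap_{i=1}^n(\Omega_i-\omega_i-ta_i)\cap t\,\Pi_k(\omega,b)\ne\emptyset\tag{3}$$
*whenever $0<t\le\tau$, $\omega_i\in\Omega_i$ and $\|\omega_i-x\|_m<\delta$. Otherwise the system is extended extremal (e-extremal) near $x$.*

Condition (3) asks for an exact common point in $X$ itself. No closures are taken.

**Theorem 4.1** *Let $X$ be a Fréchet space or a complete Schwartz space, with an Asplund grading. A system of closed sets $\Omega_1,\dots,\Omega_n$ is e-extremal near a common point $x$ if and only if the generalized Euler equation holds at $x$.*

In the Fréchet case regularity is automatically uniform in the translations.

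**Theorem 4.2** *Let $X$ be a Fréchet space with an Asplund grading, and suppose that the generalized Euler equation fails at $x$. Then there are $m$ and $\delta>0$ with the following property. For each $k\ge m$ there is a neighborhood $V$ of zero such that (3) holds with $b_j\equiv1$ for all $a_i\in V$, all $t\in(0,1]$ and all $\omega_i\in\Omega_i$ with $\|\omega_i-x\|_m<\delta$.*

Both theorems are proved in Section 5.

The system is *locally extremal* at $x$ if, for some neighborhood $U$ of $x$, every neighborhood of zero contains points $a_1,\dots,a_n$ with $\bigcap_i(\Omega_i-a_i)\cap U=\emptyset$.

**Corollary 4.1** *In a Fréchet space with an Asplund grading, a system of closed sets which is locally extremal at $x$ satisfies the generalized Euler equation at $x$.*

*Proof.* Suppose not. Apply Theorem 4.2 with $\omega_i=x$, choosing $k\ge m$ and $t\in(0,1]$ so that $\{u:\|u-x\|_k\le t\}\subset U$. Then $\bigcap_i(\Omega_i-a_i)$ meets $U$ for all $a_i\in tV$, a contradiction. ∎

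In [15] two subsets of a Banach space are called e-extremal if $\hat\theta_x(\Omega_1,\Omega_2)=0$. This constant is the lower limit of
$$\rho^{-1}\sup\{r\ge0:\ B_r\subset[(\Omega_1-\omega_1)\cap B_\rho]-[(\Omega_2-\omega_2)\cap B_\rho]\}$$
as $\rho\downarrow0$ and $\omega_i\to x$ in $\Omega_i$. Together with Proposition 3.1, the next statement shows that Theorem 4.1 contains [15, Theorem 4.1].

**Proposition 4.1** *Two closed subsets of an Asplund space are regular near $x$ if and only if $\hat\theta_x(\Omega_1,\Omega_2)>0$.*

*Proof.* Let $\hat\theta_x>\alpha>0$. Given $a_1,a_2$, put $R=1+\|a_1-a_2\|/\alpha$. For all small $t$ and all $\omega_i\in\Omega_i$ near $x$ we can write $t(a_1-a_2)=v_1-v_2$ with $v_i\in(\Omega_i-\omega_i)\cap B_{tR}$. The point $v_2-ta_2$ verifies (3) with $b_j=R+\|a_2\|$.

Conversely, let the sets be regular. By Theorem 4.1, Theorem 4.2 applies. Choose $\alpha>0$ with $B_\alpha\subset V$, and use (3) with $a_1\in B_\alpha$ and $a_2=0$. This gives $\hat\theta_x\ge\alpha/(1+\delta+\alpha)$. ∎

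We now determine the Fréchet spaces in which the principle holds. The construction adapts the use of rough norms in the Banach space characterizations [10, 23].

**Theorem 4.3** *For a Fréchet space $X$ the following are equivalent.*

*(i) For some grading of $X$, e-extremality is equivalent to the generalized Euler equation for all pairs of closed sets and all their common points.*

*(ii) $X$ is isomorphic to a closed subspace of a countable product of Asplund spaces.*

*Proof.* Condition (ii) provides an Asplund grading, so it implies (i) by Theorem 4.1.

For the converse we use the factorization theorem of Reinov, Heinrich and Stegall (see [26] and [1, Chapter 5]). *A bounded operator $T:E\to E'$ between Banach spaces factors through an Asplund space if every nonempty subset of the $T^*$-image of the dual unit ball has weak\* slices of arbitrarily small diameter.*

Suppose (ii) fails, and fix any grading. Assume that for each $j$ some operator $X_k\to X_j$, $k\ge j$, factors through an Asplund space $E_j$. The resulting maps $X\to E_j$ embed $X$ isomorphically in $\prod_jE_j$, with closed range since $X$ is complete. This is excluded, so for some $j$ none of these operators factors.

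Consequently, for each $k\ge j$ there are $\varepsilon_k>0$ and a nonempty subset $A_k$ of the unit ball of $X_j^*$ all of whose weak\* slices in $X_k^*$ have diameter greater than $\varepsilon_k$. The set $A_k\cup(-A_k)$ has the same property, so we may take $A_k$ symmetric. Put
$$f_k(u)=\sup_{u^*\in A_k}\langle u^*,u\rangle,\qquad f=\sum_{k\ge j}2^{-k}f_k,\qquad\Omega=\{u\in X:f(u)\ge1\}.$$
Then $f$ is a nonzero seminorm with $f\le2\|\cdot\|_j$. It extends to $X_k$ for $k\ge j$, and $\mathrm{cl}_k\Omega=\{y\in X_k:f(y)\ge1\}$.

Let $k\ge j$, $y\in X_k$ and $t>0$. Choose $u_1^*,u_2^*\in A_k$ and $h\in X_k$ such that
$$\langle u_i^*,y\rangle>f_k(y)-\varepsilon_kt/4,\qquad\|h\|_k=t,\qquad\langle u_1^*-u_2^*,h\rangle>\varepsilon_kt.$$
Since all the terms of $f$ are convex,
$$f(y+h)+f(y-h)-2f(y)\ge2^{-k-1}\varepsilon_kt.\tag{4}$$

We claim that every $x^*\in N_k(y|\Omega)$ is zero. This is clear if $f(y)>1$, so let $f(y)=1$. For small $h$ the point
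$$\frac{y+h}{f(y+h)}=y+h-(f(y+h)-1)y+O(\|h\|_k^2)$$
belongs to $\mathrm{cl}_k\Omega$. Therefore
$$\langle x^*,h\rangle-(f(y+h)-1)\langle x^*,y\rangle\le o(\|h\|_k).\tag{5}$$
Also $\langle x^*,y\rangle\le0$, because $(1+s)y\in\mathrm{cl}_k\Omega$ for $s>0$. If $\langle x^*,y\rangle<0$, adding (5) for $h$ and $-h$ contradicts (4). Hence $\langle x^*,y\rangle=0$, and (5) gives $x^*=0$.

Take $x\in X$ with $f(x)=1$. The pair $\Omega,\{x\}$ is e-extremal, since (3) fails for $a_1=-x$, $a_2=0$, $\omega_1=\omega_2=x$ and $0<t<1$. On the other hand, given any $a_1,a_2$, take $m=j$ and $b_l=1+\|a_2\|_l$ in Definition 3.1. Then $x_1^*=0$ and $a_2\in\Pi_k(y,b)$, so (1) contradicts (2). Thus (i) fails. ∎

## 5 A set and a subspace.

Let $Z$ be a graded space, $G\subset Z$ a closed set, $L\subset Z$ a closed linear subspace, and $\bar z\in G$. In this section, for $y\in Z_k$,
$$w_j(y)=1+\|y-\bar z\|_j,\qquad\Pi_k(y,b)=\{u\in L:\ \|u\|_j\le b_jw_j(y)\ \text{ for all }j\le k\}.$$
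For $a\in Z$ consider a primal and a dual property.

$P(a,b,m,\delta)$: for each $k\ge m$ there is $\tau>0$ such that
$$G\cap\big(z+ta+t\,\Pi_k(z,b)\big)\neq\emptyset\tag{6}$$
whenever $0<t\le\tau$, $z\in G$ and $\|z-\bar z\|_m<\delta$.

$D(a,b,m,\delta)$: the inequality
$$\langle z^*,a\rangle\le\sup_{u\in\Pi_k(y,b)}\langle z^*,u\rangle\tag{7}$$
holds whenever $k\ge m$, $y\in\mathrm{cl}_kG$, $\|y-\bar z\|_m<\delta$ and $z^*\in N_k(y|G)$.

Both properties persist when $b$ or $m$ is increased or $\delta$ is decreased.

**Theorem 5.1** *(i) $P(a,b,m,\delta)$ implies $D(a,b,m,\delta)$.*

*Suppose further that $Z$ is a Fréchet space or a complete Schwartz space with an Asplund grading, and that every $a\in Z$ satisfies $D(a,b,m,\delta)$ for some $b,m,\delta$. Then:*

*(ii) For any $\lambda>1$, $D(a,b,m,\delta)$ implies $P(a,\lambda b,m',\delta')$ for some $m'$ and $\delta'>0$.*

*(iii) In the Fréchet case there are $m$ and $\delta'>0$ with the following property. For each $k\ge m$ there is a neighborhood $V$ of zero such that (6) holds with $b_j\equiv1$ for all $a\in V$, $t\in(0,1]$ and $z\in G$ with $\|z-\bar z\|_m<\delta'$.*

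Thus, under these assumptions, the primal and dual bounds agree up to a factor arbitrarily close to one.

The proof rests on four lemmas. The first is a form of the multidirectional mean value inequality of Clarke and Ledyaev [3]. We prove the form that we need.

**Lemma 5.1** *Let $M$ be a closed subset of an Asplund space $E$, let $z\in M$ and $t,\eta>0$, and let $C\subset E$ be nonempty, bounded and convex. Suppose that $\inf_{c\in C}\langle z^*,c\rangle\le0$ whenever $y\in M$, $\operatorname{dist}(y,z+[0,t]C)<\eta$ and $z^*\in N(y|M)$. Then $\operatorname{dist}(z+tC,M)=0$.*

*Proof.* Suppose $\gamma=\operatorname{dist}(z+tC,M)>0$. Fix $R>\sup_{c\in C}\|c\|$ and put $\mu=\min(\gamma,\eta)/(2t)$. Choose positive numbers
$$\varepsilon<\min\{\gamma/8,\ \eta/8,\ \mu/(2R)\},\qquad\sigma<\min\{t,\ \gamma/(4R)\}.$$
The function
$$g(y)=\inf\{\|y-z-sc'\|-\mu s:\ 0\le s\le t,\ c'\in C\}$$
is convex, 1-Lipschitz and bounded below, and $g(z)\le0$. Ekeland's principle [7] gives $y_0\in M$ with $g(y_0)\le0$ which minimizes $g+\varepsilon\|\cdot-y_0\|$ on $M$. By the fuzzy and convex sum rules there are $y_1\in E$ and $y_2\in M$ within $\varepsilon$ of $y_0$, and
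$$y^*\in\partial g(y_1),\qquad z^*\in N(y_2|M),\qquad\|y^*+z^*\|\le2\varepsilon.$$
We have $\operatorname{dist}(y_2,z+[0,t]C)\le g(y_2)+\mu t\le\varepsilon+\eta/2<\eta$.

If $t-\sigma<s\le t$ and $c'\in C$, then
$$\|y_1-z-sc'\|-\mu s\ge\gamma-\varepsilon-\sigma R-\mu t>\varepsilon\ge g(y_1).$$
So the infimum defining $g(y_1)$ may be restricted to $s\le t-\sigma$. For $c\in C$ we have $sc'+\sigma c\in(s+\sigma)C$, and hence $g(y_1+\sigma c)\le g(y_1)-\mu\sigma$. Therefore $\langle y^*,c\rangle\le-\mu$ and $\langle z^*,c\rangle\ge\mu-2\varepsilon R>0$ for all $c\in C$. This contradicts the hypothesis. ∎

The next lemma produces approximate solutions whose estimates depend neither on the level $k$ nor on the accuracy.

**Lemma 5.2** *Let the grading be Asplund and let $D(a,b,m,\delta)$ hold. Let $\lambda>1$ and $\kappa_j=\lambda b_j+\|a\|_j$. Suppose that $z\in G$ and $T>0$ satisfy $e^{\kappa_mT}w_m(z)<1+\delta$. Then for any $k\ge m$ and $\varepsilon>0$ there are $u\in L$ and $z'\in G$ such that $\|z+Ta+u-z'\|_k<\varepsilon$ and*
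$$\|u\|_j\le\lambda b_jTe^{\kappa_jT}w_j(z),\qquad w_j(z')\le e^{\kappa_jT}w_j(z)\qquad(j\le k).\tag{8}$$

*Proof.* Fix $\lambda'\in(1,\lambda)$. Choose a positive integer $q$ so that $t=T/q$ satisfies $1+t\kappa_j\le\lambda'$ for all $j\le k$. Then choose $\eta\in(0,\varepsilon/q)$ with $\eta\le t(\lambda-\lambda')b_j$ for all $j\le k$. Both choices are possible because $k$ has finitely many predecessors.

We construct $y_0=z,y_1,\dots,y_q\in\mathrm{cl}_kG$ with
$$w_j(y_p)\le(1+t\kappa_j)^pw_j(z)\qquad(j\le k).\tag{9}$$
Let $y_p$ be given, with $p<q$. The set $C=a+\Pi_k(y_p,\lambda'b)$ is bounded and convex in $Z_k$. If $y\in Z_k$ is at distance less than $\eta$ from $y_p+[0,t]C$, then for $j\le k$
$$w_j(y)\le w_j(y_p)+t\|a\|_j+t\lambda'b_jw_j(y_p)+\eta\le(1+t\kappa_j)w_j(y_p).\tag{10}$$
It follows that $w_m(y)<1+\delta$, that is, $\|y-\bar z\|_m<\delta$. It also follows that $\Pi_k(y,b)\subset\Pi_k(y_p,\lambda'b)$. As the boxes are symmetric, (7) gives $\inf_{c\in C}\langle z^*,c\rangle\le0$ for every normal $z^*$ to $\mathrm{cl}_kG$ at such a point.

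Lemma 5.1 in $Z_k$ now gives $u_p\in\Pi_k(y_p,\lambda'b)$ and $y_{p+1}\in\mathrm{cl}_kG$ with
$$\|y_p+t(a+u_p)-y_{p+1}\|_k<\eta.$$
By (10), the point $y_{p+1}$ satisfies (9).

The point $u=t\sum_{p<q}u_p\in L$ satisfies the first estimate in (8). Moreover, $\|z+Ta+u-y_q\|_k<\varepsilon$ and $w_j(y_q)<e^{\kappa_jT}w_j(z)$ for $j\le k$. These finitely many strict inequalities remain true when $y_q$ is replaced by a point $z'\in G$ close enough to it in $Z_k$. ∎

The error in Lemma 5.2 is not controlled in the seminorms above $k$. To remove it in the Fréchet case, we first show that small vectors admit small bounds. The argument follows De Wilde's method of webs [6].

**Lemma 5.3** *Let $Z$ be a graded Fréchet space in which every $a$ satisfies $D(a,b,m,\delta)$ for some $b,m,\delta$. Then there is a single pair $m,\delta$ with the following property.*

*(U) For any $k$ and $\varepsilon>0$ there is a neighborhood $V$ of zero such that each $a\in V$ has $\|a\|_k\le\varepsilon$ and satisfies $D(a,b,m,\delta)$ for some bound $b$ with $b_0,\dots,b_k\le\varepsilon$.*

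*Proof.* For $m\ge1$, let $\Gamma_m$ be the set of pairs $(a,b)$ for which both $D(a,b,m,1/m)$ and $D(-a,b,m,1/m)$ hold. The projections of the sets $\Gamma_m$ cover $Z$. By Baire's theorem one of them is nonmeagre. Fix this $m$, and put $\delta=1/m$ and $\Gamma=\Gamma_m$.

If $(a,b)\in\Gamma$ and $s\ne0$, then $(sa,|s|b)\in\Gamma$. Normals are continuous on $Z$, and $\Pi_k(y,b)+\Pi_k(y,b')\subset\Pi_k(y,b+b')$. Therefore
$$(a^l,b^l)\in\Gamma\ \text{ for all } l\quad\Longrightarrow\quad\Big(\sum_la^l,\ \sum_lb^l\Big)\in\Gamma.\tag{11}$$
This holds for finite sums, and also for series provided that $\sum_l a^l$ converges and $\sum_lb_j^l<\infty$ for every $j$.

Choose positive integers $\beta_0,\beta_1,\dots$ successively so that each set
$$A_l=\{a:\ (a,b)\in\Gamma\ \text{ for some } b \text{ with } b_j\le\beta_j,\ j\le l\}$$
is nonmeagre. This is possible because the preceding nonmeagre set is the union of the countably many candidates for $A_l$. Each $A_l$ is convex and symmetric, so its closure is a neighborhood of zero.

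Given $k$ and $\varepsilon$, take $s_l>0$, $l\ge k$, with $\beta_j\sum_ls_l\le\varepsilon$ for $j\le k$. Take a decreasing base $(V_l)_{l\ge k}$ of neighborhoods of zero such that $V_l\subset\mathrm{cl}(s_lA_l)$ and $\|\cdot\|_k\le\varepsilon$ on $V_k$.

Let $a\in V_k$. Choose successively $a^l\in s_lA_l$ with $a-a^k-\dots-a^l\in V_{l+1}$. Then $a=\sum_la^l$. There are bounds $b^l$ with $(a^l,b^l)\in\Gamma$ and $b_j^l\le s_l\beta_j$ for $j\le l$. For each $j$ this estimate applies to all but finitely many $l$, so $b_j=\sum_lb_j^l$ is finite. For $j\le k$ it applies to all $l$, so $b_j\le\varepsilon$. By (11), $(a,b)\in\Gamma$. ∎

The error can now be removed by the classical iteration from the open mapping theorem.

**Lemma 5.4** *Let $Z$ be a Fréchet space with an Asplund grading, and let (U) hold for $m,\delta$. For any $k\ge m$, $\varepsilon>0$ and $\delta'\in(0,\delta)$ there is a neighborhood $V$ of zero with the following property. If $z\in G$, $\|z-\bar z\|_m\le\delta'$ and $d\in V$, then $z+d+u\in G$ for some $u\in L$ with $\|u\|_j\le\varepsilon w_j(z)$ for $j\le k$.*

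*Proof.* Choose $\varepsilon_l>0$, $l\ge k$, whose sum $\sigma$ satisfies
$$e^{3\sigma}(1+\delta')<1+\delta,\qquad2\sigma e^{3\sigma}\le\varepsilon.$$
Let $V_l$ be given by (U) for $l$ and $\varepsilon_l$, and put $V=V_k$. Starting from $z_k=z$ and $d_k=d$, we construct $z_l\in G$, $d_l\in V_l$ and $u_l\in L$ such that
$$z_{l+1}+d_{l+1}=z_l+d_l+u_l,\tag{12}$$
$$\|u_l\|_j\le2\varepsilon_le^{3\varepsilon_l}w_j(z_l),\qquad w_j(z_{l+1})\le e^{3\varepsilon_l}w_j(z_l)\qquad(j\le l).\tag{13}$$

Given $z_l$ and $d_l$, use Lemma 5.2 at $z_l$ with $a=d_l$, the bound supplied by (U), $\lambda=2$ and $T=1$. Here $\kappa_j\le3\varepsilon_l$ for $j\le l$. The lemma applies because the earlier steps give
$$e^{\kappa_m}w_m(z_l)\le e^{3\sigma}(1+\delta')<1+\delta.$$
Take its level at least $l$, and choose the level and the accuracy so that the error $d_{l+1}$ belongs to $V_{l+1}$. This yields (12) and (13).

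By (13), for each $j$ the sequence $w_j(z_l)$ is bounded and $\sum_l\|u_l\|_j<\infty$. Hence $u=\sum_lu_l$ exists in $L$. For $j\le k$ we get $\|u\|_j\le2\sigma e^{3\sigma}w_j(z)\le\varepsilon w_j(z)$. Since $\|d_l\|_l\le\varepsilon_l$, we have $d_l\to0$. By (12), $z_l\to z+d+u$, and this point lies in the closed set $G$. ∎

*Proof of Theorem 5.1.* (i) Let $k,y,z^*$ be as in (7). For small $t>0$ choose $z_t\in G$ with $\|z_t-y\|_k\le t^2$. Then $\|z_t-\bar z\|_m<\delta$. By (6) there is
$$u_t\in\Pi_k(z_t,b)\subset(1+t^2)\Pi_k(y,b)$$
with $z_t+t(a+u_t)\in G$. This point is at distance $O(t)$ from $y$ in $Z_k$. The definition of a normal gives $t\langle z^*,a+u_t\rangle\le o(t)$. Divide by $t$, use the symmetry of the box, and let $t\downarrow0$. This gives (7).

(ii) Let $D(a,b,m,\delta)$ hold. In the Fréchet case we may increase $m$ and decrease $\delta$ so that (U) holds too, by Lemma 5.3. As $\lambda>1$ is arbitrary, it suffices to prove $P(a,\lambda^3b,m,\delta/2)$.

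Put $\kappa_j=\lambda b_j+\|a\|_j$. Given $k\ge m$, take any $\tau>0$ with
$$e^{\kappa_j\tau}\le\lambda\quad(j\le k),\qquad e^{\kappa_m\tau}(1+\delta/2)\le1+3\delta/4.\tag{14}$$
Fix $t\in(0,\tau]$ and $z\in G$ with $\|z-\bar z\|_m<\delta/2$. For each $r\ge k$ and $\varepsilon>0$, Lemma 5.2 with $T=t$ gives $u\in L$ and $z'\in G$ such that the error $d=z+ta+u-z'$ has $\|d\|_r<\varepsilon$, and (8) holds for all $j\le r$. In particular,
$$\|u\|_j\le\lambda^2tb_jw_j(z),\quad w_j(z')\le\lambda w_j(z)\quad(j\le k),\qquad\|z'-\bar z\|_m\le3\delta/4.\tag{15}$$

Let $Z$ be a Fréchet space. Take $V$ from Lemma 5.4 for $k$ and $\delta'=3\delta/4$, with the number $t\lambda(\lambda-1)\min_{j\le k}b_j$ in the role of $\varepsilon$. Choose $r$ and $\varepsilon$ above so that $d\in V$. Lemma 5.4, applied at $z'$, gives $u'\in L$ with
$$z+ta+u+u'=z'+d+u'\in G,\qquad\|u'\|_j\le\lambda^2(\lambda-1)tb_jw_j(z)\quad(j\le k).$$
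By (15), $u+u'\in t\,\Pi_k(z,\lambda^3b)$, as required.

Let $Z$ be a complete Schwartz space. The points $u$ form a net, directed by increasing $r$ and decreasing $\varepsilon$. By (8) it is eventually bounded in each seminorm. Hence its image in each $Z_j$ eventually lies in a compact set. A universal subnet converges in every $Z_j$, so it is Cauchy in $Z$ and has a limit $\bar u\in L$. Since $d\to0$, the corresponding points $z'$ converge to $z+ta+\bar u$, which therefore belongs to $G$. By (15), $\bar u\in t\,\Pi_k(z,\lambda^3b)$.

(iii) Take $m,\delta$ from Lemma 5.3 and put $\delta'=\delta/2$. Choose $\varepsilon\in(0,1/8]$ with $e^{3\varepsilon}(1+\delta/2)\le1+3\delta/4$. For $k\ge m$ let $V$ be given by (U). For $a\in V$, the bound $b$ from (U), and $\lambda=2$, condition (14) holds with $\tau=1$. The proof of (ii) gives (6) with the bound $8b$, and $8b_j\le1$ for $j\le k$. ∎

*Proof of Theorems 4.1 and 4.2.* Take
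$$Z=X^n,\qquad G=\Omega_1\times\dots\times\Omega_n,\qquad L=\{(h,\dots,h):h\in X\},\qquad\bar z=(x,\dots,x).$$
The assumptions on $X$ pass to $Z$, and (6) becomes (3). So regularity means that every $a\in Z$ has property $P$ for some $b,m,\delta$.

The right-hand side of (7) is nonnegative. Hence a normal $z^*=(x_1^*,\dots,x_n^*)$ violates (7) exactly when a positive multiple of it satisfies (1) and (2). So the Euler equation fails exactly when every $a\in Z$ has property $D$ for some $b,m,\delta$.

Parts (i) and (ii) of Theorem 5.1 now give Theorem 4.1, and part (iii) gives Theorem 4.2. ∎

The Asplund property entered only through the sum rule in Lemma 5.1. For Clarke normals the exact sum rule [2] gives that step in any Banach space, with $y_1=y_2=y_0$, and the product formula for normal cones still holds. With Clarke normals, therefore, the "only if" part of Theorem 4.1, Theorem 4.2 and Corollary 4.1 hold without the Asplund assumption on the grading.

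## 6 The covering theorem.

Let $X,Y$ be graded Fréchet spaces. Let $F:X\rightrightarrows Y$ have closed graph, and let $\bar z\in\operatorname{gph}F$. For $z\in X_k\times Y_k$ put $w_j(z)=1+\|z-\bar z\|_j$, and let $\Pi_k(z,b)\subset X$ be the box with these weights.

**Definition 6.1** *$F$ covers near $\bar z$ if for any $v\in Y$ there are $b,m,\delta$ with the following property. For each $k\ge m$ there is $\tau>0$ such that*
$$y+tv\in F\big(u+t\,\Pi_k(z,b)\big)$$
*whenever $0<t\le\tau$, $z=(u,y)\in\operatorname{gph}F$ and $\|z-\bar z\|_m<\delta$.*

The next result is the counterpart of [15, Theorem 6.1].

**Theorem 6.1** *Let $X,Y$ be Fréchet spaces with Asplund gradings. Then $F$ covers near $\bar z$ if and only if for any $v\in Y$ there are $b,m,\delta$ such that*
$$\langle y^*,v\rangle\le\sup_{h\in\Pi_k(z,b)}\langle x^*,h\rangle\tag{16}$$
*whenever $k\ge m$, $z\in\mathrm{cl}_k\operatorname{gph}F$, $\|z-\bar z\|_m<\delta$ and $(x^*,y^*)\in N_k(z|\operatorname{gph}F)$. In this case $F$ is open at every point of its graph in some neighborhood of $\bar z$.*

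*Proof.* Apply Theorem 5.1 to $Z=X\times Y$, $G=\operatorname{gph}F$ and $L=X\times\{0\}$. If $P$ or $D$ holds for $a=(0,v)$ with the bound $(b_j)$, then it holds for $a=(h,v)$ with the bound $(b_j+\|h\|_j)$. So only the vectors $(0,v)$ need to be considered. Openness follows from part (iii). ∎

## 7 Some examples.

**Example 7.1** *The base points in Definition 3.1 cannot be required to lie in the sets.* Closed convex sets without support points go back to Klee [14]. Here is an explicit one. On $\mathbb R^{\mathbb N}$ define recursively
$$s_0(u)=u_0,\qquad s_{j+1}(u)=u_{j+1}-1/s_j(u),$$
and let $C=\{u:s_j(u)>0\text{ for all }j\}$. By induction each $s_j$ is concave on the convex set where its predecessors are positive. So $C$ is convex. On $C$ we have $s_j(u)>1/u_{j+1}>0$, and another induction shows that $C$ is closed.

The projection of $C$ on the coordinates $0,\dots,k$ is the open set where $s_0,\dots,s_k$ are positive. A continuous linear functional depends on finitely many coordinates, so no nonzero one attains its maximum on $C$. Also $C\subset(0,\infty)^{\mathbb N}$, so $C$ has empty interior.

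By Eidelheit's theorem (see [19, §26]), any non-normable Fréchet space $X$ admits a continuous open linear surjection $Q:X\to\mathbb R^{\mathbb N}$. The set $\Omega=Q^{-1}(C)$ is closed and convex and has empty interior. A functional bounded above on $\Omega$ factors through $Q$. Hence $N_k(\omega|\Omega)=\{0\}$ for all $k$ and all $\omega\in\Omega$.

For $x\in\Omega$ the pair $\Omega,\{x\}$ is locally extremal. But $y_1\in\Omega$ forces $x_1^*=0$, and then (1) contradicts (2) for $b_j=1+\|a_2\|_j$.

In the remaining examples $Y=X$ and $\bar z=(0,0)$.

**Example 7.2** *Covering in $X$ but in no $X_k$.* Let $X$ be the space of rapidly decreasing sequences, with $\|u\|_k^2=\sum_{p\ge1}p^{2k}u_p^2$. Put $F(u)_p=(2u_p+|u_p|)/p$. This nonsmooth mapping is a bijection of $X$, and
$$\|F^{-1}(y)-F^{-1}(y')\|_j\le\|y-y'\|_{j+1}.$$
So $F$ covers, with $b_j=1+\|v\|_{j+1}$. Its continuous extension to $X_k$ has range $X_{k+1}$, which has empty interior in $X_k$.

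**Example 7.3** *Covering in every $X_k$ but not in $X$.* Let $X=\mathbb R^{\mathbb N}$ with $\|u\|_k=\max_{j\le k}|u_j|$. For $\gamma>0$ put
$$F(u)_j=\varphi(u_j),\qquad\varphi(s)=\int_0^s(1+|r|)^{-1-\gamma}\,dr.$$
At each level $F$ induces a local diffeomorphism of $\mathbb R^{k+1}$. But $|\varphi|<1/\gamma$, so no positive multiple of $(0,1,2,\dots)$ lies in the range of $F$. Thus $F$ does not cover, whatever weights are used.

The normals to the graph at level $k$ satisfy $x_j^*=-\varphi'(u_j)y_j^*$. Given $v$, put $h_j=-v_j/\varphi'(u_j)$ for $j\le k$ and $h_j=0$ for $j>k$. Then $\langle x^*,h\rangle=\langle y^*,v\rangle$ and $\|h\|_j\le\|v\|_jw_j(z)^{1+\gamma}$ for $j\le k$. Therefore Theorem 6.1 becomes false if the weights $w_j$ are replaced by $w_j^{1+\gamma}$.

**Example 7.4** *Why the weights are included.* Let $X$ be the space of smooth functions on the circle, with $\|\cdot\|_k$ the norm of $H^{k+1}$. Let $F(u)=u+u^2$. The normals at level $k$ are the pairs with $x^*=-(1+2u)y^*$. Hence $\langle y^*,v\rangle=\langle x^*,h\rangle$ for $h=-v/(1+2u)$.

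If $\|u\|_0$ is small, then $\sup|u|\le1/4$. Moser's estimates [24] give constants $C_j(v)$ with
$$\|h\|_j\le C_j(v)(1+\|u\|_j)\qquad(j\le k).$$
With $b_j=C_j(v)+1$, the point $h$ lies in $\mathrm{cl}_k\Pi_k(z,b)$. So (16) holds and $F$ covers.

Without the weights, (16) for $v=1$ would force the functions $1/(1+2u)$, with $u$ in some neighborhood of zero, to form a bounded subset of $X$. They do not, so even this mapping would fail the unweighted condition.
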